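# A Direct Proof for the Norm Induced by Convex Bregman Divergence Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The clustering relaxations of Cheng, Zhang and Schuurmans (2013) rest on one theorem: minimizing a quadratic regularizer over relaxed equivalence matrices yields a norm, and both this norm and its dual are cheap to evaluate. We give a short proof of this theorem, including its extension to matrices with unit row sums. The proof writes down a factorization $T=MR$, whose only parameter is an explicit minimum of ratios, and applies the Cauchy-Schwarz inequality. This yields the norm axioms, both closed forms and the optimizers together. It needs no duality theorem, von Neumann trace inequality, theory of symmetric gauges or monotone search for an index.

## 1 Introduction

A clustering of $t$ points into $d$ groups can be encoded by a normalized equivalence matrix and then relaxed to spectral constraints. Cheng et al. (2013) observed that minimizing this matrix out of a regularized Bregman clustering objective leaves a function $\Omega$ of the remaining variables. Their Theorem 3 states that $\Omega$ is a norm, computable in $O(t^3)$ time, whose dual is computable in $O(t^2d)$ time. Their conditional gradient algorithms for generative and discriminative clustering depend on this result.

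The same norm has been studied under several names. It is the dual of the Ky Fan 2-$k$ norm (Doan & Vavasis, 2014; Grussler & Giselsson, 2016), and so belongs to the family of polars characterized by Mudholkar & Freimer (1985). Its vector form is the *$k$-support norm* of Argyriou et al. (2012). McDonald et al. (2014, 2016) developed the spectral version and related it to the *cluster norm* of Jacob et al. (2008).

The derivations we know handle three tasks separately. First, matrices are reduced to vectors by von Neumann's trace inequality or his theorem on symmetric gauges. Second, the vector problem is solved, either with Lagrange multipliers (Cheng et al., 2013; McDonald et al., 2014) or by successively merging coordinates (Argyriou et al., 2012). This involves locating an index that satisfies two inequalities, whose existence needs its own argument (see Nikolov, 2015, Lemma 14, as used by Yi & Li, 2026). Third, the norm property comes from joint convexity (Cheng et al., 2013), from biconjugation and a minimax theorem (McDonald et al., 2016), or from semidefinite duality (Jalali et al., 2015).

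In this paper we replace all three tasks with one verification. Raising the small singular values of $T$ to a common level $\theta$ gives a matrix $R$ and a factorization $T=MR$ in which $M$ and $R$ certify each other's optimality. We define $\theta$ directly as a minimum, so that its one required property takes a line to check. The theorem, the formulas and the optimizers are known, and our contribution is the proof. Section 4 credits its ingredients.

## 2 Background

All matrices are real, a prime denotes transposition, $\langle A,B\rangle=\operatorname{tr}(A'B)$, and $x_+=\max(x,0)$. Fix an integer $d\ge2$ and put $k=d-1$. Singular value decompositions (SVDs) are compact: they list only the positive singular values, in nonincreasing order. Singular values with an index beyond the rank are taken to be zero.

**Induced regularizer.** We keep the names that Cheng et al. (2013) give to two sets of symmetric $t\times t$ matrices:

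$$\mathcal M_3=\{M:\mathbf 0\preceq M\preceq I,\ \operatorname{tr}(M)\le k\},$$
$$\mathcal M_2=\{M:\mathbf 0\preceq M\preceq I,\ \operatorname{tr}(M)\le d,\ M\mathbf 1=\mathbf 1\}.$$

For $T\in\mathbb R^{t\times n}$, define $\Omega(T)\ge0$ by

$$\Omega^2(T)=\inf\{\operatorname{tr}(T'M^\dagger T):M\in\mathcal M_3,\ \operatorname{Im}(T)\subseteq\operatorname{Im}(M)\},$$

and let $\Omega_*(Q)=\sup\{\langle Q,T\rangle:\Omega(T)\le1\}$. We write $\widetilde\Omega$ and $\widetilde\Omega_*$ when $\mathcal M_2$ replaces $\mathcal M_3$.

**Weighted seminorms.** For $M\succeq\mathbf 0$, let $\|A\|_M=\|M^{1/2}A\|_F$. The range condition above says that $T=MA$ for some $A$. In that case $\operatorname{tr}(T'M^\dagger T)=\|A\|_M^2$, because $MM^\dagger M=M$. Hence

$$\Omega(T)=\inf\{\|A\|_M:M\in\mathcal M_3,\ T=MA\}.\tag{1}$$

Its counterpart will be

$$\Phi(Q):=\sup\{\|Q\|_M:M\in\mathcal M_3\}.\tag{2}$$

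**Cost model.** As in the original theorem, a full SVD is charged $O(t^3)$ and the leading $k$ singular triples are charged $O(t^2k)$. These are the customary nominal costs of iterative routines. They omit $n$, so they presume that $n=O(t)$ or that the $t\times t$ Gram matrix is supplied. Section 3.3 also gives a bound for the dual norm with explicit dependence on the accuracy.

## 3 The Induced Norm

### 3.1 Case 1: Eigenvalue and Trace Constraints

**Theorem 1.** *$\Omega$ is a norm on $\mathbb R^{t\times n}$. If $T$ has singular values $s_i$ and $Q$ has singular values $q_i$, then*

$$\Omega^2(T)=\sum_i s_i\max(s_i,\theta),\quad\text{where}\quad\theta=\min_{0\le j<k}\frac{\sum_{i>j}s_i}{k-j},\tag{3}$$

$$\Omega_*^2(Q)=q_1^2+\dots+q_k^2.\tag{4}$$

*In particular, $\Omega$ can be evaluated in $O(t^3)$ time and $\Omega_*$ in $O(t^2d)$ time.*

The argument has three parts.

**1. Evaluating $\Phi$.** Let $Q=\sum_i q_iu_iv_i'$ be an SVD and let $M\in\mathcal M_3$. The numbers $m_i=u_i'Mu_i$ lie in $[0,1]$ and sum to at most $k$. So for every $\tau\ge0$,

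$$\|Q\|_M^2=\tau^2\sum_i m_i+\sum_i m_i(q_i^2-\tau^2)\ \le\ k\tau^2+\sum_i(q_i^2-\tau^2)_+.\tag{5}$$

At $\tau=q_k$ the right side equals $q_1^2+\dots+q_k^2$. This value is attained by the orthogonal projector $P\in\mathcal M_3$ onto the span of the $u_i$ with $i\le k$. Therefore

$$\Phi^2(Q)=\|Q\|_P^2=q_1^2+\dots+q_k^2.\tag{6}$$

**2. Factoring $T$.** Let $T=\sum_i s_iu_iv_i'$ be an SVD of a nonzero matrix, and take $\theta$ from (3). Then

$$\sum_i\min(s_i,\theta)=\min_{j\ge0}\Big(j\theta+\sum_{i>j}s_i\Big)=k\theta.\tag{7}$$

The first equality holds because the $s_i$ are sorted. For the second, the bracket is at least $k\theta$ when $j\ge k$. By the definition of $\theta$, it is also at least $k\theta$ when $j<k$, with equality for some such $j$.

For $i\le\operatorname{rank}(T)$, put $r_i=\max(s_i,\theta)$ and $\sigma_i=s_i/r_i\in(0,1]$. Define

$$M=\sum_i\sigma_iu_iu_i',\qquad R=\sum_i r_iu_iv_i',\qquad\text{so that}\quad T=MR.\tag{8}$$

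Since $\theta\sigma_i=\min(s_i,\theta)$, equation (7) reads $\theta\sum_i\sigma_i=k\theta$. Thus $\operatorname{tr}(M)=k$ if $\theta>0$. If $\theta=0$, then $\operatorname{tr}(M)\le\operatorname{rank}(T)<k$ by the definition of $\theta$. In both cases $M\in\mathcal M_3$.

Now apply (5) to $R$ with $\tau=\theta$. The right side bounds $\Phi^2(R)$. Our $M$ attains it, because $\theta^2\sum_i\sigma_i=k\theta^2$ and each $i$ has $r_i=\theta$ or $\sigma_i=1$. Hence

$$\Phi^2(R)=\|R\|_M^2=\langle R,T\rangle=\sum_i s_ir_i>0.\tag{9}$$

**3. Applying Cauchy-Schwarz.** If $T=NA$ with $N\in\mathcal M_3$, then every $Q$ satisfies

$$\langle Q,T\rangle=\langle N^{1/2}Q,N^{1/2}A\rangle\le\Phi(Q)\|A\|_N.$$

Taking the infimum in (1) gives

$$\langle Q,T\rangle\le\Phi(Q)\,\Omega(T).\tag{10}$$

For $T\ne\mathbf 0$, choose $Q=R$. By (9), (10) and the factorization (8),

$$\Phi^2(R)=\langle R,T\rangle\le\Phi(R)\,\Omega(T)\le\Phi(R)\,\|R\|_M=\Phi^2(R).$$

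Equality holds throughout. So $\Omega(T)=\Phi(R)>0$, the infimum in (1) is attained by $(M,R)$, and (9) becomes (3). Moreover,

$$\Omega(T)=\max_{Q:\,\Phi(Q)\le1}\langle Q,T\rangle,$$

with the maximum attained at $R/\Phi(R)$. This identity and (3) are trivial for $T=\mathbf 0$. A maximum of linear functions over a set symmetric about the origin is subadditive and absolutely homogeneous, so $\Omega$ is a norm.

For the dual, (10) gives $\Omega_*\le\Phi$. Conversely, for $Q\ne\mathbf 0$ take $P$ from (6) and set

$$S=PQ/\Phi(Q).\tag{11}$$

Then $\Omega(S)\le\|Q\|_P/\Phi(Q)=1$ by (1), and $\langle Q,S\rangle=\Phi(Q)$. Thus $\Omega_*=\Phi$, which is (4).

Finally, (3) needs one SVD and $O(t)$ further operations, since the tail sums can be accumulated in one pass and vanish from $j=\operatorname{rank}(T)$ onward. Formula (4) needs only the leading $d-1$ singular values. This gives the stated costs. □

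### 3.2 Case 2: Unit Row Sums

Cheng et al. (2013) extend their theorem to $\mathcal M_2$ in a footnote. This case reduces to the previous one by a change of basis. Let $e=\mathbf 1/\sqrt t$ and $H=I-ee'$.

**Corollary 2.** *$\widetilde\Omega$ is a norm, and*

$$\widetilde\Omega^2(T)=\|e'T\|^2+\Omega^2(HT),\qquad\widetilde\Omega_*^2(Q)=\|e'Q\|^2+\Omega_*^2(HQ).\tag{12}$$

*The time bounds of Theorem 1 hold for $\widetilde\Omega$ and $\widetilde\Omega_*$.*

*Proof.* Complete $e$ to an orthogonal matrix $[e,E]$. A symmetric matrix fixes $e$ exactly when it has the form $M=ee'+ENE'$ with $N$ symmetric. Such an $M$ lies in $\mathcal M_2$ exactly when $N$ lies in the set $\mathcal M_3$ of order $t-1$. The equation $T=MA$ splits into $e'T=e'A$ and $E'T=NE'A$, while

$$\|A\|_M^2=\|e'A\|^2+\|E'A\|_N^2.$$

Minimizing gives $\widetilde\Omega^2(T)=\|e'T\|^2+\Omega^2(E'T)$.

The map $T\mapsto(e'T,E'T)$ is an orthogonal change of coordinates. So $\widetilde\Omega$ is the $\ell_2$ sum of two norms on orthogonal blocks. It is therefore a norm, and its dual is the $\ell_2$ sum of the two duals. The matrices $E'T$ and $HT=EE'T$ have the same positive singular values, and likewise for $Q$, so (12) follows from Theorem 1. Centering costs $O(tn)$, or $O(t^2)$ on a Gram matrix. □

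### 3.3 Optimization

Besides the two norm values, the conditional gradient method needs a subgradient of $\Omega_*$ at each iteration and an optimal $M$ at the end. The proof supplies both. The matrix $S$ in (11) attains the supremum defining $\Omega_*(Q)$, so it is a subgradient there, and it uses only the leading $k$ singular triples. The optimal $M$ is given by (8), as summarized in Algorithm 1.

---
**Algorithm 1** Evaluate $\Omega(T)$ and an optimal $M$

1. Compute an SVD $T=\sum_i s_iu_iv_i'$.
2. Set $\theta=\min_{0\le j<k}\big(\sum_{i>j}s_i\big)/(k-j)$ and $r_i=\max(s_i,\theta)$.
3. **Return** $\Omega(T)=\big(\sum_i s_ir_i\big)^{1/2}$ and $M=\sum_i(s_i/r_i)\,u_iu_i'$.

---

For $\mathcal M_2$, compute $M$ from $HT$ and $P$ from $HQ$. Then $ee'+M$ is optimal, and $(ee'+P)Q/\widetilde\Omega_*(Q)$ is a subgradient at $Q\ne\mathbf 0$.

**Explicit accuracy.** The nominal cost of the dual norm can be replaced by a quantitative guarantee, which is not needed for the proof above. Let $k\le\min(t,n)$ and $\epsilon\in(0,1)$. Musco & Musco (2015, Theorems 1 and 6) show that randomized simultaneous iteration runs in time $O((tnk+tk^2)\epsilon^{-1}\log n)$ and, with high probability, returns orthonormal columns $Z=(z_1,\dots,z_k)$ such that

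$$\big|\|Q'z_i\|^2-q_i^2\big|\le\epsilon q_{k+1}^2\quad\text{for all }i\le k.$$

Summing over $i$, and using $kq_{k+1}^2\le\Omega_*^2(Q)$ and $ZZ'\in\mathcal M_3$, gives

$$(1-\epsilon)\,\Omega_*^2(Q)\le\|Z'Q\|_F^2\le\Omega_*^2(Q).$$

For $n=O(t)$ the cost is $O(t^2d\,\epsilon^{-1}\log t)$, whatever the gaps between singular values.

## 4 Comparison with Earlier Proofs

**Closed form.** Formula (3) agrees with the usual expression. If $j$ attains the minimum in (3), then (7) forces $s_i\ge\theta$ for $i\le j$ and $s_i\le\theta$ for $i>j$. Hence

$$\Omega^2(T)=\sum_{i\le j}s_i^2+\frac1{k-j}\Big(\sum_{i>j}s_i\Big)^2.$$

The inequalities that earlier proofs use to locate $j$ are here a consequence, and the proof never uses them.

**Tools.** Table 1 compares our argument with the two closest treatments of the matrix problem. Once the matrices in (8) are written down, optimality is checked against every feasible matrix at once. There is no need to show beforehand that an optimizer exists or that it shares singular vectors with $T$.

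| Task | Cheng et al. (2013) | McDonald et al. (2014, 2016) | This paper |
|---|---|---|---|
| Reduction to vectors | von Neumann's trace inequality, twice | von Neumann's trace inequality | not needed |
| Optimal weights | Lagrangian duality | Lagrange multipliers | equality in (5) |
| Threshold | monotone index search | root of a piecewise linear equation | formula (3) |
| Norm property | joint convexity, symmetric gauge theorem | biconjugation, minimax, symmetric gauge theorem | Cauchy-Schwarz |

Table 1: Tools used for each part of the theorem.

**Sources of the ingredients.** Part 1 is the standard proof of the maximum principle of Fan (1949); see also Overton & Womersley (1993). The pairing of (1) with (2) is an instance of the conjugacy for variational Gram functions (Jalali et al., 2015).

The raised values $\max(s_i,\theta)$ are the dual optimizer of Argyriou et al. (2012), and the weights $\sigma_i$ are those of Cheng et al. (2013). The same weights appear as inclusion probabilities in Fearnhead & Clifford (2003). The closest argument in spirit concerns a different problem, unbiased low-rank approximation (Benzing et al., 2019; Barnes et al., 2025). There the matrix $R$ certifies a lower bound through the Eckart-Young-Mirsky theorem, with the threshold found by an index search. Extremal ratios of partial sums, as in (3), are familiar from preemptive scheduling (Gonzalez & Sahni, 1978).

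We have not seen (7) used to remove the index argument for this norm, nor the whole theorem derived from the single factorization (8).

## 5 Conclusion

We proved the induced norm theorem of Cheng et al. (2013) for both of its constraint sets, using only the SVD, one termwise bound and the Cauchy-Schwarz inequality. The key fact is that every $T$ factors as $MR$ with $M$ maximizing $\|R\|_M$ over the constraint set. It would be useful to know whether a similarly explicit factorization exists for the tighter relaxation that also requires $M$ to have nonnegative entries.
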